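\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[A constant gap between $L^1$ and $L^2$ norms]{A constant gap between $L^{1}$ and $L^{2}$ norms for dense sets of squares and polynomial values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that for every $p<4$ and every $r>2$,
\begin{align*}
\Big\|\sum_{n=1}^{m}a_{n}e^{2\pi i n^{2}\theta}\Big\|_{p}\leq C(p,r)\,m^{\frac12-\frac1r}\,\|a\|_{\ell^{r}}.
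\end{align*}
Rudin's conjecture on the squares is the endpoint $r=2$, which we do not reach. The proof rests on an inverse theorem for the equation $n_1^2-n_2^2=n_3^2-n_4^2$. We give two applications. First, let $P$ be an integer polynomial of degree at least two, and take an exponential sum with unimodular coefficients whose frequencies, at least two in number, form a positive proportion of $P(1),\ldots,P(m)$. Then the ratio of its $L^1$ and $L^2$ norms lies in $[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$ depends only on $P$ and the proportion. Second, for coefficients bounded by one, the logarithm in the fourth moment over the squares can only come from correlation with a quadratic phase.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Moments of order less than four}

Write $e(t)=e^{2\pi i t}$, and let $\theta$ be uniformly distributed on $[0,1]$. Given a finite set $S\subset\Z$ and numbers $a_s$ of modulus one, put
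\begin{align}\label{defX}
X=\frac{1}{\sqrt{|S|}}\sum_{s\in S}a_{s}e(s\theta),
\end{align}
so that $\|X\|_{2}=1$. Bourgain \cite{Bu1} asked whether, for $a_s=1$ and $|S|>1$, one always has
\begin{align}\label{gap}
\|X\|_{1}\leq 1-\varepsilon
\end{align}
with an absolute $\varepsilon>0$; see \cite{Sa} for recent work. Ivanisvili and Stone \cite{IS} singled out the first $m$ squares. By comparing the fourth moment with higher ones, they obtained a gap of size $c(A)(\log m)^{A}/m$ for every $A$. These moments are dominated by peaks near rational points, which hardly affect $\|X\|_1$. We will work below the fourth moment instead, and we will allow arbitrary coefficients.

This leads to a problem of Rudin \cite{Ru}, who asked whether
\begin{align}\label{rudin}
\Big\|\sum_{n=1}^{m}a_{n}e(n^{2}\theta)\Big\|_{p}\leq C(p)\|a\|_{\ell^{2}}\qquad\text{for } 2<p<4.
\end{align}
Bourgain \cite{Bu3} found the order of the best constant for $p>4$. For $p=4$, Lewko \cite{Lew} recently bounded it by $C(\log m)^{1/2}$, and the sharp order $(\log m)^{1/4}$ was proved by Demeter \cite{De} and in \cite{FM}. By interpolation, (\ref{rudin}) holds with a loss of $(\log m)^{1/2-1/p}$. Vasilyev \cite{Va} obtained a bound without loss when $|a_n|\asymp n^{-1/2}$. Our main result removes the loss for all coefficients, at the price of replacing $\ell^2$ by the normalized $\ell^{r}$ norm, with $r$ as close to $2$ as we wish.

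\begin{theorem}\label{main}
Let $0<p<4$ and $2<r\leq\infty$. For all $m\geq1$ and all complex $a_1,\ldots,a_m$,
\begin{align*}
\Big\|\sum_{n=1}^{m}a_{n}e(n^{2}\theta)\Big\|_{p}\leq C(p,r)\,m^{\frac12-\frac1r}\,\|a\|_{\ell^{r}}.
\end{align*}
\end{theorem}

\begin{rem}
The choice $a_n=1$ shows that the inequality fails at $p=4$, and a single nonzero coefficient shows that it fails for $r<2$. The only case left undecided is $r=2$, which is (\ref{rudin}).
\end{rem}

\begin{rem}
The solutions of $n_1^2-n_2^2=n_3^2-n_4^2$ fall into about $\log m$ dyadic scales, and this is the source of the logarithm. We show that almost all of these scales detect only quadratic phases. Their contribution can then be cancelled by subtracting, from the squared modulus of the sum, a function concentrated on very short arcs.

The main tools are the concatenation theorems of Kravitz, Kuca and Leng \cite{KKL}, the inverse theorem of Leng, Sah and Sawhney \cite{LSS}, and Leng's equidistribution theorem \cite{Le}. Green and Sawhney \cite{GS} combined the first two to estimate related bilinear sums. Herr and Kwak \cite{HK1,HK2} used a division of resonant quadruples into scales, and inverse theorems for Gowers norms, for the Schr\"odinger equation on $\mathbb{T}^2$. Our use of dual functions follows Peluse and Prendiville \cite{PP}. The analogue of (\ref{rudin}) for the parabola in $\Z^2$ was proved in \cite{DF} by a different method.
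\end{rem}

\subsection{An application to Bourgain's question}

Sums over consecutive integers can have almost constant modulus. This was shown by Kahane \cite{Ka} for unimodular coefficients, and recently in \cite{OA} for signs. Thus (\ref{gap}) fails, for suitable phases, on the values of a linear polynomial. We show that degree one is the only exception.

\begin{theorem}\label{flat}
Let $P$ be a polynomial of degree at least two with integer coefficients, and let $\delta>0$. There exists $\varepsilon=\varepsilon(P,\delta)>0$ such that
\begin{align*}
\varepsilon\leq\Big\|\frac{1}{\sqrt{|S|}}\sum_{s\in S}a_{s}e(s\theta)\Big\|_{1}\leq1-\varepsilon
\end{align*}
for all $m$, all $S\subset\{P(1),\ldots,P(m)\}$ with $|S|\geq\max\{2,\delta m\}$, and all $a_s$ with $|a_s|=1$.
\end{theorem}

In particular, (\ref{gap}) holds for the first $m\geq 2$ squares with an absolute constant, whatever the signs or phases.

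\begin{rem}
If $S$ consists of all the first $m$ squares and $a_s=1$, a constant gap can also be read off from the limit law for theta sums of Jurkat and van Horne \cite{JH}. That argument does not apply to general subsets or phases. For squares with arbitrary phases, the fourth moment gives only $\|X\|_1\geq c(\log m)^{-1/2}$. In degree three and higher we use Browning's paucity theorem \cite{Br} in place of Theorem~\ref{main}. Our proof of the upper bound uses compactness and gives no numerical value of $\varepsilon$.
\end{rem}

\subsection{An application to the fourth moment}

The inverse theorem behind Theorem~\ref{main} also gives information at $p=4$.

\begin{theorem}\label{fourth}
There are absolute constants $c,C>0$ with the following property. Let $|a_n|\leq1$ and $0<\eta\leq1$, and suppose that $|\sum_{n\leq m}a_ne(\alpha n^2+\beta n)|\leq\eta m$ for all real $\alpha,\beta$. Then
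\begin{align*}
\Big\|\sum_{n=1}^{m}a_{n}e(n^{2}\theta)\Big\|_{4}^{4}\leq Cm^{2}\Big(1+e^{-(\log(1/\eta))^{c}}\log m\Big).
\end{align*}
\end{theorem}

For instance, by Weyl's inequality the fourth moment is $O(m^2)$ when $a_n=e(\sqrt2\,n^3)$.

\section{Proofs}

\subsection{Notation and quoted results}

We write $A\lesssim B$ for $|A|\leq CB$. The parameters $J,K,T$ are at least $3$. The symbol $E(K)$ stands for $\exp((\log K)^{C})$, where the absolute constant $C$ may change at each occurrence and is taken sufficiently large in hypotheses. Thus $E(E(K))=E(K)$, while $\log E(K)$ is only a power of $\log K$.

Let $N$ be a large integer and $I=[-16N,16N]\cap\Z$. For functions on $I$, extended by zero, put
\begin{gather*}
\langle f,g\rangle=\frac1N\sum_n f(n)g(n),\qquad \|f\|_r^r=\frac1N\sum_n|f(n)|^r,\\
\|f\|_{\mathrm{quad}}=\sup_{\alpha,\beta}|\langle f,e(\alpha n^2+\beta n)\rangle|.
\end{gather*}
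For $u,v\in\Z^2$ we always write
\begin{gather*}
x=u_1v_1,\quad y=u_2v_2,\quad x'=u_2v_1,\quad y'=u_1v_2,\\
L_1=x+y,\quad L_2=x-y,\quad L_3=x'+y',\quad L_4=x'-y'.
\end{gather*}
These forms parametrize the quadric $L_1^2-L_2^2-L_3^2+L_4^2=0$. Up to a scalar, this is the only linear relation among the powers $L_i^k$, $k\geq1$. To see this, evaluate a relation of degree $k$ at $(1,1,0,0)$, $(1,0,1,0)$, $(0,0,1,1)$ and $(5,4,3,0)$.

The letter $R$ denotes a power of two, and $\mathcal{U}_R$ is the set of primitive $u\in\Z^2$ with $R\leq|u|<2R$, where $|\cdot|$ is the maximum norm. Define
\begin{align*}
\Lambda_R(f_1,\ldots,f_4)=\frac1{N^2}\sum_{u\in\mathcal{U}_R}\ \sum_{|v|\leq N/R}\ \prod_{i=1}^4f_i(L_i),\qquad \Delta(R)=\min\{R,N/R^2\}.
\end{align*}
The substitutions $v_2\mapsto-v_2$ and $u_1\leftrightarrow u_2$ permute the four slots by $(12)(34)$ and $(13)(24)$. If $R^2\leq N$ and $u$ is fixed, each $L_i$ takes a given value $O(N/R^2)$ times. Hence, for $i\neq j$,
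\begin{align}\label{trivial}
\Lambda_R\lesssim\|f_i\|_1\prod_{k\neq i}\|f_k\|_\infty,\qquad \Lambda_R\lesssim\|f_i\|_2\|f_j\|_2\prod_{k\neq i,j}\|f_k\|_\infty.
\end{align}

Fix a smooth $\psi\geq0$, positive exactly on $(1,4)$, with $\int\psi(t)\,dt/t=1$. For $B\geq1/2$ let $\tau_B(n)=\sum_{b\mid n}\psi(b/B)$ if $0<|n|\leq8N$, and $\tau_B(n)=0$ otherwise. Expanding the powers gives
\begin{align}\label{taumom}
\|\tau_B\|_1\lesssim1,\qquad\|\tau_B\|_r\lesssim_r(\log8B)^{O_r(1)}.
\end{align}

For a function $f$ on $\Z/1000N\Z$ and finite multisets $A_1,\ldots,A_s$ of integers, put
\begin{align*}
\square(f;A_1,\ldots,A_s)=\Ex_n\,\Ex_{h_j,h_j'\in A_j}\,\partial_{h_1-h_1'}\cdots\partial_{h_s-h_s'}f(n)\geq0,
\end{align*}
where $\partial_hf(n)=f(n)\overline{f(n+h)}$. Let $[\pm Y]=[-Y,Y]\cap\Z$. In the next two statements the functions are $1$-bounded, and the number of functions and of multisets is bounded.

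\smallskip
(A) \emph{Let $d\leq2$, let $P_j(z)=\sum_{i=1}^d\beta_{ji}z^i$, $1\leq j\leq l$, be integer polynomials, and let $Z\geq K^C$. If $|\Ex_n\Ex_{1\leq z\leq Z}f_0(n)\prod_jf_j(n+P_j(z))|\geq1/K$, then the average $\square$ of $f_0$ along the progressions $\beta_{jd}[\pm Y]$, each repeated $O(1)$ times, is at least $K^{-O(1)}$. Here $Y=Z^d/K^{O(1)}$.}

\smallskip
For vector polynomials with bounded coefficients and functions supported on a cube of side $M>Z^d$, this is \cite[Theorem 1.6]{KKL}. To allow arbitrary $\beta_{ji}$, apply that theorem in $\Z^{dl}$, with $M=\lceil CKZ^d\rceil$, to the polynomials $\sum_iz^i\mathbf{e}_{ji}$ and the functions $\mathbf{t}\mapsto f_k(n+\sum\beta_{ji}t_{ji})$ restricted to the cube. Then average over $n$. Shortening the progressions from $[\pm Z^d]$ to $[\pm Y]$ lowers the normalized box average by at most $O(Y/Z^d)$, and it makes the restriction to the cube negligible.

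\smallskip
(B) \cite[Section 6]{KKL} \emph{Let $A_{j,i}$ be symmetric multisets, with $i$ in a finite index set. If $\Ex_i\square(f;A_{1,i},\ldots,A_{s,i})\geq1/K$, then $\Ex_{i_1,\ldots,i_t}\square(f;\mathcal{A})\geq K^{-O(1)}$, where $t=O(1)$ and $\mathcal{A}$ is a bounded list of multisets of the form $A_{j,i_a}+A_{j,i_b}$ with $a\neq b$.}

\smallskip
For nilsequences we use the terminology of \cite{Le}. A nilsequence $F(g(n)\Gamma)$ has \emph{size} $K$ if $|F|\leq1$, the degree is bounded, the dimension is at most $\log K$, and the complexity and the Lipschitz norm are at most $K$. It is an \emph{$s$-step nilcharacter} if, in addition, $G$ has step at most $s$ and $F$ has a frequency $\xi$, possibly zero, of size at most $K$ on the term $G_{(s)}$ of the lower central series. Every nilsequence of step at most $s$ and size $K$ is uniformly within $1/K$ of a combination of $s$-step nilcharacters whose sizes and absolute coefficient sum are at most $E(K)$ \cite[Lemma A.6]{Le}. A $1$-step nilcharacter is a constant multiple of a polynomial phase.

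A real polynomial $\sum\alpha_{\mathbf{i}}\mathbf{n}^{\mathbf{i}}$ is \emph{$K$-major} on the box $\prod[\pm X_j]$ if there is a positive integer $q\leq K$ with $\|q\alpha_{\mathbf{i}}\|_{\R/\Z}\leq K\mathbf{X}^{-\mathbf{i}}$ for all $\mathbf{i}\neq0$.

\smallskip
(C) \cite{LSS} \emph{If $|f|\leq1$ and the normalized Gowers norm $\|f\|_{U^{s+1}(I)}$ is at least $1/K$, with $s$ bounded, then $|\langle f,\phi\rangle|\geq1/E(K)$ for a nilsequence $\phi$ of degree $s$ and size $E(K)$.}

\smallskip
(D) \cite[Theorem 4]{Le} \emph{Let $F(g(\mathbf{n})\Gamma)$ be an $s$-step nilcharacter of size $K$ in boundedly many variables, with $\xi\neq0$, and let $X_j\geq E(K)$. Suppose that its sum over a product of progressions in $\prod[\pm X_j]$ has modulus at least $K^{-1}\prod X_j$. Then there are at most $\dim G$ horizontal characters $\eta$ of size $E(K)$, with each $\eta\circ g$ being $E(K)$-major on the box, such that $\xi([w_1,\ldots,w_s])=0$ for all $w_i$ in their common kernel.}

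\smallskip
For $G=\R$ this is Weyl's inequality, and $E(K)$ may be replaced by $K^{O(1)}$. We will also apply (D) to sums with Lipschitz weights, with simple cutoffs, or over primitive $u$. These are removed at a polynomial cost by cutting the range into small boxes and by M\"obius inversion truncated at $K^{O(1)}$.

\subsection{Proof of the inverse theorem}

The goal of this subsection is Proposition~\ref{inverse}. We need three lemmas.

\begin{lem}\label{gowers}
There is an absolute $s_0$ such that, if $|f_i|\leq1$, $\Delta(R)\geq K^C$ and $|\Lambda_R(f_1,\ldots,f_4)|\geq1/K$, then $\|f_j\|_{U^{s_0+1}(I)}\geq K^{-O(1)}$ for each $j$.
\end{lem}
\begin{proof}
By symmetry let $j=1$. Translating $v$ by $(u_2,u_1)$, $(u_1,-u_2)$ or $(u_1,u_2)$ fixes $L_2$, $L_3$ or $L_4$ respectively, and changes $L_1$ by
\begin{align*}
k_2=2u_1u_2,\qquad k_3=u_1^2-u_2^2,\qquad k_4=u_1^2+u_2^2.
\end{align*}
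Average over multiples of these three translations with coefficients in $[\pm H]$, where $H=cN/(KR^2)$. Three applications of the Cauchy--Schwarz inequality remove $f_2,f_3,f_4$. The resulting summand is nonnegative for each $(u,v)$, so the bound on the fibers of $L_1$ gives
\begin{align*}
\Ex_{|u|\leq2R}\,\square(f_1;k_2[\pm H],k_3[\pm H],k_4[\pm H])\geq K^{-O(1)}.
\end{align*}
Expand this average and replace $u$ by $u+z(2,1)$, with $1\leq z\leq R/K^{O(1)}$. The coefficients of $z^2$ in $k_2,k_3,k_4$ are $4,3,5$. Applying (A) in the variable $z$, we get
\begin{align}\label{linearbox}
\Ex_{h\in[\pm X]^r}\,\square(f_1;\ell_1(h)[\pm Y],\ldots,\ell_s(h)[\pm Y])\geq K^{-O(1)}.
\end{align}
Here $r,s=O(1)$, the $\ell_j$ are nonzero linear forms with bounded nonnegative integer coefficients, $N/K^{O(1)}\leq XY\lesssim N$, and $X,Y$ exceed a large power of $K$.

We may assume that $X\leq K^{O(1)}Y$. Indeed, if $X>Y$, expand (\ref{linearbox}), replace $h$ by $h+z(1,\ldots,1)$, and apply (A) with $d=1$. This gives an inequality of the same kind with $(2Y,X/K^{O(1)})$ in place of $(X,Y)$.

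Now apply (B). The new multisets are $\ell[\pm Y]+\ell'[\pm Y]$, where $\ell,\ell'$ are independent values of one of the forms. Outside a negligible set of choices, all these pairs satisfy $|\ell|\geq X/K^{O(1)}$ and $\gcd(\ell,\ell')\leq K^{O(1)}$. For such a pair, each integer has $O(1+Y\gcd(\ell,\ell')/|\ell|)$ representations, so it has probability at most $K^{O(1)}/N$. Therefore
\begin{align*}
\Ex_{h_1,\ldots,h_{s_0}\in\Z/1000N\Z}\,|\Ex_n\partial_{h_1}\cdots\partial_{h_{s_0}}f_1(n)|\geq K^{-O(1)}
\end{align*}
for a bounded $s_0$. One more application of Cauchy--Schwarz finishes the proof.
\end{proof}

Let $s\geq2$. Call an $s$-step nilcharacter $\phi$ of size $K$ \emph{reducible} if the following holds for every $K'\geq K$: whenever $\|D\|_2\leq K'$ and $|\langle\phi,D\rangle|\geq1/K'$, there is an $(s-1)$-step nilcharacter $\phi'$ of size $E(K')$ with $|\langle\phi',D\rangle|\geq1/E(K')$.

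\begin{lem}\label{step}
Let $s\geq2$, and let $\phi_1,\ldots,\phi_4$ be $s$-step nilcharacters of size $K$.
\begin{itemize}
\item[(1)] If $\Delta(R)\geq E(K)$ and $|\Lambda_R(\phi_1,\ldots,\phi_4)|\geq1/K$, then every $\phi_i$ is reducible.
\item[(2)] If $\min\{B,N/B\}\geq E(K)$ and $|\langle\phi_1,\tau_B\rangle|\geq1/K$, then $\phi_1$ is reducible.
\end{itemize}
\end{lem}
\begin{proof}
Write $\phi_i=F_i(g_i(n)\Gamma_i)$, with group $G_i$ and frequency $\xi_i$. By symmetry we consider only $\phi_1$. It suffices to find horizontal characters of $G_1$, of size $E(K)$, whose compositions with $g_1$ are $E(K)$-major on $I$ and whose common kernel $G'$ satisfies $\xi_1(G'_{(s)})=0$.

Indeed, the factorization lemma then gives $g_1=\epsilon g'\gamma$, with $\epsilon$ smooth, $\gamma$ rational, and $g'$ valued in $G'$. All parameters here and below are quasipolynomial by \cite[Appendices A and B]{Le}. Split $I$ into $E(K')$ progressions on which $\gamma\Gamma_1=\gamma_0\Gamma_1$ is constant and $\epsilon$ is very close to a constant $\epsilon_0$. On each of them $\phi_1$ is within $K'^{-5}$ of $F_1(\epsilon_0\gamma_0g''(n)\Gamma_1)$, where $g''=\gamma_0^{-1}g'\gamma_0$ takes values in the normal subgroup $G'$. This function descends to $G'/G'_{(s)}$, which has step at most $s-1$. Choose one progression by the pigeonhole principle, approximate its indicator in $L^2$ by a trigonometric polynomial, and choose one linear phase from that polynomial. Decomposing the product into nilcharacters yields $\phi'$.

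If $\xi_1=0$, take $G'=G_1$. Suppose that $\xi_1\neq0$. In case (2), apply (D) to $\phi_1(bk)$ in the variables $b,k$. If $\eta\circ g_1(bk)$ is major, then $\eta\circ g_1$ is major on $I$, as required.

In case (1), apply (D) on $G_1\times\cdots\times G_4$ to the sequence $(g_i(L_i))_{i\leq4}$, after doubling the degree of the filtration. Let $\mathcal{H}$ be the rational span of the resulting characters $\eta=(\eta_1,\ldots,\eta_4)$, and put $\mathcal{H}_i=\{\eta\in\mathcal{H}:\eta_i=0\}$ for $i=2,3$. By Cramer's rule, these two spaces are spanned by characters of size $E(K)$ for which $\sum_j\eta_j\circ g_j(L_j)$ is $E(K)$-major. Any three of $L_1^k,\ldots,L_4^k$ are linearly independent, so $\eta_1\circ g_1$ is $E(K)$-major on $I$ for each of these characters. Let $G'$ be the common kernel of their first components.

We finish with a commutator argument of Furstenberg--Weiss type. If $w\in G'$, the functional $\eta\mapsto\eta_1(w)$ on $\mathcal{H}$ vanishes on $\mathcal{H}_2$. Hence it equals $-\eta_2(w')$ for some $w'\in G_2$, that is, $\mathcal{H}$ annihilates $(w,w',1,1)$. In the same way it annihilates some $(w,1,w'',1)$. Given $w_1,\ldots,w_s\in G'$, lift $w_1$ in the first way and the others in the second. The commutator of the lifts is $([w_1,\ldots,w_s],1,1,1)$, so (D) gives $\xi_1([w_1,\ldots,w_s])=0$.
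\end{proof}

\begin{lem}\label{divisor}
Let $0\leq h_1,h_2\leq J$ and $1/2\leq B_1,B_2\leq N^{2/3}$, and put
\begin{align*}
\mathcal{D}=\frac1{N^2}\sum_{a,b\in\Z}h_1(a+b)h_2(a-b)\tau_{B_1}(a)\tau_{B_2}(b).
\end{align*}
Then $\mathcal{D}\lesssim(\log J)^{O(1)}\|h_1\|_2\|h_2\|_1+1/J$. If $\|h_1\|_1,\|h_2\|_1\leq1$, then also $\mathcal{D}\lesssim_\varepsilon J^\varepsilon$ for every $\varepsilon>0$.
\end{lem}
\begin{proof}
Suppose first that $B_1,B_2\leq E(J)$. For the first bound, fix $a-b$ and use H\"older's inequality with exponents $2,4,4$, together with (\ref{taumom}). For the second, H\"older's inequality in $(a,b)$ gives $\mathcal{D}\lesssim J^{2/r}\|\tau_{B_1}\|_r\|\tau_{B_2}\|_r$, and we take $r$ large.

In general, let $B_1\geq B_2$, $K=J\log8B_1$ and $B=E(K)$. Unless $B_1\leq E(J)$, we have $B^2\leq B_1$, and hence $N/B_1\geq B$. We claim that replacing $B_1$ by $B$ changes $\mathcal{D}$ by at most $1/K$. Applying the claim repeatedly to the larger parameter brings us to the previous case, with a total error $O(1/J)$.

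Suppose that the claim fails, and consider the form with $\sigma=\tau_{B_1}-\tau_B$ in place of $\tau_{B_1}$. It equals $\langle h_1,D\rangle$, where $|D|\leq K^{O(1)}$ by (\ref{taumom}). So it is at least $K^{-O(1)}$ when $h_1$ is replaced by $\overline{D}$. Truncate the two divisor weights at height $K^{O(1)}$. The forms $a,b,a+b,a-b$ are pairwise independent, so the generalized von Neumann inequality gives $\|D\|_{U^3}\geq K^{-O(1)}$. By (C), we may replace $h_1$ in the untruncated form by a nilsequence of size $E(K)$, keeping its modulus at least $1/E(K)$. Do the same with $h_2$, and then fix $b$. We find that $\sigma$ has correlation at least $1/E(K)$ with a nilsequence, hence with a nilcharacter.

One of $\tau_{B_1},\tau_B$ correlates with this nilcharacter too. So Lemma~\ref{step}(2) lets us lower the step, until $\sigma$ correlates with a polynomial phase. That phase is $E(K)$-major by Weyl's inequality. Consequently $\sigma$ has mean of modulus at least $1/E(K)$ on a progression $a\equiv a_0\pmod q$ in $[-8N,8N]$, with $q\leq E(K)$ and length at least $N/E(K)$. These bounds do not depend on the constant defining $B$. But on such a progression both $\tau_{B_1}$ and $\tau_B$ have mean
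\begin{align*}
\Ex_{k\bmod q}\,\gcd(k,q)\one_{\gcd(k,q)\mid a_0}+O(E(K)/B).
\end{align*}
This is a contradiction when the constant defining $B$ is large.
\end{proof}

\begin{prop}[Inverse theorem]\label{inverse}
Let $K\leq J\leq e^K$ and $\Delta(R)\geq E(J)$. Suppose that $|f_2|,|f_4|\leq1$, that $|f_1|,|f_3|\leq J$, and that $\|f_1\|_2,\|f_3\|_2\leq6$. If $|\Lambda_R(f_1,\ldots,f_4)|\geq1/K$, then $\|f_1\|_{\mathrm{quad}}\geq1/E(K)$.
\end{prop}
\begin{proof}
Here \emph{large} means of modulus at least $1/E(K)$, and all nilcharacters have size $E(K)$. We may assume that $K$ is sufficiently big and, by increasing $J$, that $J$ exceeds every quantity $E(K)$ occurring below.

Call slot $j$ \emph{free} if the other three functions are $1$-bounded, or if $j\in\{2,3\}$ and $f_1$ is the only exception. For a free slot write $\Lambda_R=\langle f_j,D\rangle$. Then $\|D\|_2\lesssim1$ by (\ref{trivial}), and we claim that
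\begin{align}\label{dual}
\|D\one_{|D|>K^C}\|_1\lesssim J^{-2}.
\end{align}
If the other functions are $1$-bounded, then $D=O(1)$. Otherwise use
\begin{align*}
\tfrac12(L_1+L_2)=u_1v_1,\quad\tfrac12(L_1-L_2)=u_2v_2,\quad L_1\pm L_3=(u_1\pm u_2)(v_1\pm v_2).
\end{align*}
Terms in which one of the two relevant $u$-factors is smaller than $R/J^4$, or a $v$-factor vanishes, contribute $O(J^{-2})$ to $\|D\|_1$. The remaining terms are dominated by $O(\log^2J)$ forms $\mathcal{D}$. Lemma~\ref{divisor}, with $J^3$ in place of $J$, gives $\|D\one_A\|_1\lesssim(\log J)^{O(1)}|A|/N+J^{-2}$ for every set $A$. Taking $A=\{|D|>K^C\}$ proves (\ref{dual}).

Next we prove the following by downward induction on $s$, from $s_0$ to $1$: \emph{if the form is large, then the function in a free slot can be replaced by an $s$-step nilcharacter so that the form stays large.}

For $s=s_0$, let $D'=D\one_{|D|\leq K^C}$. By (\ref{dual}) and Cauchy--Schwarz, $\langle\overline{D'},D\rangle=\|D'\|_2^2$ is large. Thus the form is large with $\overline{D'}$ in slot $j$. If $j\neq1$, it remains large when $f_1$ is truncated at height $E(K)$, by (\ref{trivial}). Lemma~\ref{gowers} and (C) now give a nilcharacter $\phi$ with $\langle\phi,D'\rangle$ large. By (\ref{dual}), $\langle\phi,D\rangle$ is large.

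Assume the statement for some $s\geq2$, and replace $f_j$ by an $s$-step nilcharacter $\phi$. Temporarily replace the other three functions as well, starting with $f_1$ if $j\neq1$. Lemma~\ref{step}(1) shows that $\phi$ is reducible. Applying this to the large correlation $\langle\phi,D\rangle$, with the original $D$, completes the induction.

Now replace $f_3$, and then $f_2$, by polynomial phases $e(P_3)$ and $e(P_2)$. Temporarily doing the same with $f_1$ and $f_4$, we see from Weyl's inequality that some $\sum_iP_i(L_i)$ is $E(K)$-major. There is only one linear relation among the $L_i^k$, so
\begin{align*}
P_2(L_2)+P_3(L_3)=\alpha L_1^2+\alpha L_4^2+\Psi(u,v)
\end{align*}
for some real $\alpha$, where $\Psi$ is $E(K)$-major, say with denominator $q$. Put $f(n)=f_1(n)e(\alpha n^2)$. Translate $v$ by $qhu$, where $1\leq h\leq H=N/(R^2E(K))$. This fixes $L_4$, and it changes $e(\Psi)$ and the range of $v$ negligibly. Cauchy--Schwarz and Plancherel's identity then show that
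\begin{align*}
\frac1N\int_0^1|\widehat f(\beta)|^2\,\Ex_{|u|\leq2R}\big|\Ex_{h\leq H}\,e(\beta qh(u_1^2+u_2^2))\big|^2\,d\beta
\end{align*}
is large. By Weyl's inequality, the average over $u$ is large only on a set of $\beta$ of measure at most $E(K)/N$. Since $\int|\widehat f|^2\lesssim N$, we get $\sup|\widehat f|\geq N/E(K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{fourth}}

For finitely supported functions $z,z'$ on $\Z^2$ define
\begin{align*}
H_z(\theta)=\frac1N\sum_{a,b}z(a,b)e(ab\theta),\qquad Q_R(z,z')=\frac1{N^2}\sum_{u\in\mathcal{U}_R}\sum_{v\in\Z^2}z(x,y)\overline{z'(x',y')}.
\end{align*}
The form $Q_R$ is Hermitian, and we abbreviate $Q_R(z)=Q_R(z,z)$. Write $(f\otimes g)(x,y)=f(x+y)g(x-y)$. For functions supported in $[-N,N]$ we have $Q_R(f_1\otimes f_2,\overline{f_3\otimes f_4})=\Lambda_R(f_1,\ldots,f_4)$.

Let $Q_R^\circ$ be the same sum restricted to $xy\neq0$, with the weight $1$, $1/2$ or $0$ according as $|u|$ is less than, equal to, or greater than $|v|/\gcd(v)$. Every solution of $xy=x'y'\neq0$ comes from a pair $(u,v)$ with $u$ primitive, unique up to sign. Exchanging $x'$ and $y'$ exchanges $u$ and $v/\gcd(v)$. So, for symmetric $z$, Parseval's identity reads
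\begin{align}\label{scales}
\Big\|H_z-\int_0^1H_z\Big\|_2^2=\sum_RQ_R^\circ(z).
\end{align}
Suppose that $z,z'$ are supported in $[-TN,TN]^2$. Then $Q_R^\circ(z,z')=0$ for $R^2>TN$. Also, only $O(TN)$ vectors with $|v|\leq TN/R$ satisfy $|v|/\gcd(v)<2R$. Hence, if $|z|,|z'|\leq T$ and $R^2\leq N$, then
\begin{align}\label{circ}
Q_R^\circ(z,z')=Q_R(z,z')+O(T^{O(1)}/\Delta(R)).
\end{align}

Given $a_1,\ldots,a_m$, take $N=2m$. Set $f(2n)=a_n$ and $g(\pm2n)=\overline{a_n}/2$, with $f$ and $g$ zero elsewhere. Then $z_0=f\otimes g$ is symmetric, and
\begin{align}\label{square}
H_{z_0}(\theta)=\frac1N\Big|\sum_{n=1}^ma_ne(n^2\theta)\Big|^2.
\end{align}
Under the hypotheses of Theorem~\ref{fourth}, Proposition~\ref{inverse} with $J=K$ and (\ref{circ}) give
\begin{align*}
Q_R^\circ(z_0)\lesssim e^{-(\log\Delta(R))^c}+e^{-(\log(1/\eta))^c}\qquad\text{for }R^2\leq N.
\end{align*}
The first term has a bounded sum over $R$, and there are $O(\log N)$ scales. The theorem follows from (\ref{scales}) and (\ref{square}).

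\subsection{Proof of Theorem~\ref{main}}

We will show that for $2\leq p<4$ and $\varepsilon>0$,
\begin{align}\label{goal}
\sum_{n=1}^m|a_n|^2\leq m,\quad|a_n|\leq J\qquad\Longrightarrow\qquad\|H_{z_0}\|_{p/2}\lesssim_{p,\varepsilon}J^\varepsilon.
\end{align}
This is enough. Indeed, we may assume that $r<\infty$ and $\sum|a_n|^r=m$. The coefficients with $|a_n|\leq1$ are covered by (\ref{goal}). Those with $2^{j-1}<|a_n|\leq2^j$ satisfy $\sum|a_n|^2\lesssim_r2^{-j(r-2)}m$. After rescaling, (\ref{goal}) bounds their contribution to the $L^p$ norm by a constant times $2^{-j(r-2)/2+\varepsilon jr}\sqrt m$, which is summable for small $\varepsilon$.

Assume the hypotheses of (\ref{goal}), with $N$ large. Let $\chi_T$ be the indicator of $[-TN,TN]^2$, and let $Q_R^+(z,z')$ be the part of $Q_R(|z|,|z'|)$ with $xy\neq0$. For $T\geq J$ and $R\leq N^{3/5}$ we have
\begin{align}\label{onescale}
Q_R^+(|z_0|^2,\chi_T)\lesssim_\varepsilon J^\varepsilon(\log T)^2.
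\end{align}
Indeed, the terms with $0<\min|u_i|\leq R/T^{10}$ contribute $O(1)$. The rest is dominated by $O(\log^2T)$ forms from Lemma~\ref{divisor}, with $h_1=|f|^2$ and $h_2=|g|^2$. Thus any single scale is harmless, and the task is to sum over the scales.

A \emph{$K$-atom} is a function
\begin{align*}
e\big(P(x+y)+P'(x-y)\big)\,W(x/N,y/N),
\end{align*}
where $P,P'$ are real polynomials of degree at most two, $\|W\|_{C^3}\leq K$, and $W(s,t)$ is supported in $1/K\leq|s|,|t|\leq K$. A \emph{$K$-structured} function is a countable combination of $K$-atoms with absolute coefficient sum at most $K$. A \emph{$K$-multiplier} is such a combination of functions $e(\alpha n)w(n/N^2)$, where $\|w\|_{C^3}\leq K$ and $w(t)$ is supported in $1/K\leq|t|\leq K$. For a multiplier $\rho$ and a real $\lambda\neq0$, put
\begin{align*}
[\rho]_\lambda(x,y)=\rho(xy)\,\frac{\psi(\lambda x/N)+\psi(\lambda y/N)}2.
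\end{align*}
This function is symmetric, and it is $K^{O(1)}$-structured when $1/K\leq|\lambda|\leq K$. Since $xy=x'y'$, we have $Q_R([\rho]_\lambda,[\rho]_{\lambda'})\geq0$.

\begin{lem}\label{approx}
For $K\geq J$ there is an $E(K)$-structured function $z_1$ such that, whenever $\Delta(R)\geq E(K)$, we have $|Q_R(z_0-z_1,z)|\leq1/K$ for $z=z_0$, for $z=z_1$, and for every $K$-structured $z$.
\end{lem}
\begin{proof}
Replacing $K$ by a power, we may assume that $|f|,|g|\leq1$. Subtract from $f$ its projection onto a quadratic phase on $[-N,N]$, and repeat as long as the remainder has $\|\cdot\|_{\mathrm{quad}}>\eta$. A step with coefficient $\gamma$ lowers the squared norm by at least $\eta|\gamma|$. We obtain a combination $f'$ of quadratic phases, with coefficient sum $O(1/\eta)$, such that $\|f-f'\|_2\leq\|f\|_2$ and $\|f-f'\|_{\mathrm{quad}}\leq\eta$. Construct $g'$ from $g$ in the same way, with parameter $\eta'$. Then
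\begin{align*}
z_0-f'\otimes g'=(f-f')\otimes g+f'\otimes(g-g').
\end{align*}
By Fourier expansion of $W$, a $K$-atom is a combination, with coefficient sum $K^{O(1)}$, of products $f_3\otimes f_4$ of $1$-bounded functions supported in $[-2KN,2KN]$. We apply Proposition~\ref{inverse} with $\lceil2KN\rceil$ in place of $N$.

If $\eta=1/E(K)$, the first term on the right has $Q_R$-pairing $O(K^{-5})$ with itself, with $z_0$, and with every $K$-structured function. If then $\eta'=1/E(1/\eta)$, the same holds for the second term, and also for its pairing with the first. Here we use the proposition for slots $2$ and $4$, and bound $f'$ and $f-f'$ by $O(1/\eta)$. This proves the required estimates for $f'\otimes g'$.

Finally, multiply $f'\otimes g'$ by a smooth cutoff which removes the $\kappa N$-neighborhood of the axes and of the boundary $|x|+|y|=N$. The product $z_1$ is structured. The cutoff affects $O(K^2(\sqrt\kappa+1/\Delta(R))N^2)$ pairs $(u,v)$, which is negligible for a suitable $\kappa=1/E(K)$.
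\end{proof}

\begin{lem}\label{local}
Let $z,z'$ be $K$-structured, and let $R$ range over the scales with $\min\{R,N/R\}\geq E(K)$.
\begin{itemize}
\item[(1)] $Q_R(z,z')$ is independent of $R$, up to an error $1/K$.
\item[(2)] If $\rho$ is a $K$-multiplier and $1/K\leq|\lambda|\leq K$, then $|Q_R([\rho]_\lambda-[\rho]_1,z')|\leq1/K$.
\item[(3)] There is an $E(K)$-multiplier $\rho$, independent of $R$, such that $|Q_R(z-[\rho]_1)|\leq1/K$ and $|Q_R(z)-Q_R([\rho]_1)|\leq1/K$.
\end{itemize}
\end{lem}
\begin{proof}
Call a function \emph{$(\alpha,K)$-regular} if it equals $e(\alpha xy)\Phi(x,y)W(x/N,y/N)$, with $W$ as in a $K$-atom, $|\Phi|\leq1$, and $\Phi$ periodic modulo some $q\leq K$. Up to a constant, the phase of an atom is $\alpha xy+\beta_1(x^2+y^2)+\beta_2x+\beta_3y$. In the pairing of two atoms these coefficients multiply distinct monomials in $(u,v)$, except that $\alpha$ and $\alpha'$ occur through $(\alpha-\alpha')u_1u_2v_1v_2$. Weyl's inequality therefore gives the following.
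\begin{itemize}
\item[$(*)$] If two $K$-atoms have $Q_R$-pairing of modulus at least $1/K$, then both are $(\alpha,K^{O(1)})$-regular, where $\alpha$ is the coefficient of $xy$ in the first.
\end{itemize}

Now let $z,z'$ be $(\alpha,K)$-regular, with a common modulus $q$. Put $\mathbb{A}=\R\times\prod_{\ell\mid q}\mathbb{Q}_\ell$, where $\ell$ runs over primes. Regard $\Theta=W\Phi$ and $\Theta'=W'\Phi'$ as functions on $\mathbb{A}^2$, vanishing unless the $\ell$-adic coordinates are integral. The factors $e(\alpha xy)$ cancel. Counting primitive vectors in small boxes and residue classes gives
\begin{align}\label{riemann}
Q_R(z,z')=\prod_{\ell\nmid q}(1-\ell^{-2})\iint\Theta(x,y)\overline{\Theta'(x',y')}\,du\,dv+O\Big(\frac{K^{O(1)}}{\min\{R,N/R\}^{1/2}}\Big).
\end{align}
The integral is over $u,v\in\mathbb{A}^2$ with $1\leq|u|_\infty<2$ and $|u|_\ell=1$ for $\ell\mid q$. Together with $(*)$ this proves (1).

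In each local field use the coordinates $u_1,x,x'$ and $\mu=xy$. This is an invertible monomial substitution, so
\begin{align*}
du\,dv=\frac{du_1}{|u_1|}\,\frac{dx}{|x|}\,\frac{dx'}{|x'|}\,d\mu.
\end{align*}
Since $|u|=|u_1|\max\{1,|x'/x|\}$, integration in $u_1$ produces a constant. Hence the integral in (\ref{riemann}) is a constant multiple of
\begin{align}\label{hyperbola}
\int_{\mathbb{A}}\Theta^*(\mu)\overline{\Theta'^*(\mu)}\,d\mu,\qquad\text{where}\quad\Theta^*(\mu)=\int\Theta(x,\mu/x)\frac{dx}{|x|}.
\end{align}
For $\rho(n)=e(\alpha n)w(n/N^2)$, the function $\Theta^*$ attached to $[\rho]_\lambda$ does not depend on $\lambda$. Together with $(*)$ this proves (2).

For (3), first take a single $(\alpha,K)$-regular atom $z$, and put
\begin{align*}
\rho(n)=e(\alpha n)\,W^*(n/N^2)\,\Phi^\natural(n),\qquad\Phi^\natural=\Phi^*/1^*.
\end{align*}
Here $\Phi^\natural(n)$ is the average of $\Phi$ over the hyperbola $xy=n$ in $\prod_{\ell\mid q}\Z_\ell^2$. By construction $z$ and $[\rho]_1$ have the same $\Theta^*$, and this remains true if further primes are added to $q$.

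We check that $\rho$ is a $K^{O(1)}$-multiplier. By linearity and the Chinese remainder theorem, it suffices to consider the indicator $\Phi$ of one class modulo $\ell^k$. Let $\ell^j$ be the exact power of $\ell$ dividing $n$. For $j<2k$, the value $\Phi^\natural(n)$ depends only on $n$ modulo $\ell^{3k}$. For $j\geq2k$, one of $x,y$ vanishes modulo $\ell^k$ on each of the $j+1$ components of the hyperbola, so $\Phi^\natural(n)=A+B/(j+1)$ with constants $A,B=O(k)$. Also,
\begin{align*}
\frac1{j+1}=1-\sum_{i\geq1}\frac{\one_{\ell^i\mid n}}{i(i+1)}.
\end{align*}
Thus $\Phi^\natural$ has an absolutely convergent Fourier series with coefficient sum $\ell^{O(k)}$, as required.

Next, for every $K'\geq K$ and every $K'$-atom $z'$,
\begin{align}\label{null}
|Q_R(z-[\rho]_1,z')|\leq1/K'\qquad\text{if }\min\{R,N/R\}\geq E(K').
\end{align}
To see this, let $i=\lceil C\log K'\rceil$, and set $\Phi^\natural(n)$ to zero whenever $\ell^i\mid n$ for some $\ell\mid q$. This makes it periodic modulo $q^{i+1}\leq E(K')$. It changes the sum and the integral in (\ref{riemann}) negligibly, since $\ell^i\mid u_1u_2v_1v_2$ has density at most $4\ell^{-i/4}$. By $(*)$, either all the pairings involved are negligible, or $z'$ is $(\alpha,E(K'))$-regular. In the second case apply (\ref{riemann}), restore $\Phi^\natural$ in the integral, and use (\ref{hyperbola}).

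Finally, let $z$ be $K$-structured. Write $z=z_{\mathrm{reg}}+z_{\mathrm{irr}}$, where $z_{\mathrm{reg}}$ collects the atoms which are $(\alpha,K^C)$-regular for their own $\alpha$. By $(*)$, the pairings of $z_{\mathrm{irr}}$ with itself and with $z_{\mathrm{reg}}$ are $O(K^{-5})$. Define $\rho$ from $z_{\mathrm{reg}}$ by linearity. Then (\ref{null}), with $K'$ a large power of $K$, gives (3).
\end{proof}

Lemmas~\ref{approx} and~\ref{local}(3) show that $Q_R$ is almost positive. Namely, let $K\geq J$ and $\Delta(R)\geq E(K)$, and let each of $z,z'$ be a bounded multiple of $z_0$ plus a $K$-structured function. Then
\begin{align}\label{positive}
Q_R(z)\geq-1/K,\qquad Q_R(z+z')\leq2Q_R(z)+2Q_R(z')+1/K.
\end{align}
The second inequality follows from the first and the parallelogram identity.

Fix a scale $R_*\asymp N^{1/4}$, and put $\|\rho\|_*^2=Q_{R_*}([\rho]_1)$. The next lemma handles the scales at which the inverse theorem is unavailable.

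\begin{lem}\label{badscales}
Let $\rho$ be a $T$-multiplier, $1\leq\lambda\leq T$ and $N\geq E(T)$. Then
\begin{align*}
\sum_{R:\ \Delta(R)\leq T,\ R^2\leq TN}Q_R^+\big(|[\rho]_\lambda|^2,\chi_T\big)\lesssim(\log T)^{O(1)}\|\rho\|_*^2+1/T.
\end{align*}
\end{lem}
\begin{proof}
Where $\rho(x'y')\neq0$, the function $\chi_{T^6}(x',y')$ is bounded by a constant times a sum of $O(\log T)$ functions $\psi(\lambda'x'/N)$, with $T^{-O(1)}\leq|\lambda'|\leq T^{O(1)}$. By parts (1) and (2) of Lemma~\ref{local}, if $\min\{R,N/R\}\geq E(T)$, then
\begin{align}\label{long}
Q_R^+\big(|[\rho]_\lambda|^2,\chi_{T^6}\big)\lesssim\sum_{\lambda'}Q_R([\rho]_\lambda,[\rho]_{\lambda'})\lesssim\|\rho\|_*^2\log T+T^{-2}.
\end{align}
This covers the $O(\log T)$ scales with $N/T\leq R^2\leq TN$.

It remains to treat $R\leq T$. Fix a primitive $u$ with $|u|<2T$ and $u_1u_2\neq0$. Let $U=E(T)$, and let $\ell,\ell'$ be random distinct primes in $[U,2U]$. We claim that
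\begin{align}\label{primes}
\sum_v|[\rho]_\lambda(x,y)|^2=\Ex_{\ell,\ell'}\ \ell\ell'\sum_{\ell\mid v_1,\ \ell'\mid v_2}|[\rho]_\lambda(x,y)|^2+O(N^2T^{-4}).
\end{align}
By linearity it suffices to prove this, with error $O(N^2T^{-6})$, for a summand $e(\beta v_1v_2)W(v/N)$, where the Lipschitz norm and the support of $W$ are bounded by $T^{O(1)}$. If all the normalized sums involved are that small, there is nothing to prove. Otherwise Weyl's inequality gives $\beta=a/q+O(U^3/N^2)$, with $\gcd(a,q)=1$ and $q\leq U^3$. When $\ell,\ell'\nmid q$, both normalized sums equal $q^{-1}$ times the same integral, up to $O(U^{O(1)}N)$. At most three of our primes divide $q$, so (\ref{primes}) follows.

The vector $(\ell u_1,\ell'u_2)$ is primitive, has norm between $U$ and $4TU$, and determines $u,\ell,\ell'$. After summing (\ref{primes}) over $u$, we can therefore bound the right side by $O(\log^2U)$ times a sum of $O(\log T)$ quantities covered by (\ref{long}).
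\end{proof}

By Lemma~\ref{local}(2), the forms $Q_R$ hardly depend on $\lambda$. In contrast, $H_{[\rho]_\lambda}$ concentrates on a small set as $\lambda$ grows.

\begin{lem}\label{spikes}
If $\rho$ is a $K$-multiplier, $8\leq\lambda\leq N$ and $1\leq t<2$, then $\|H_{[\rho]_\lambda}\|_t\lesssim_tK^{O(1)}\lambda^{1-2/t}$.
\end{lem}
\begin{proof}
By the triangle inequality and translation in $\theta$, we may take $\rho(n)=w(n/N^2)$. Let $Y=4N/\lambda$. Poisson summation in the longer variable gives
\begin{align*}
H_{[\rho]_\lambda}(\theta)\lesssim K^{O(1)}\lambda\sum_{1\leq a\leq Y}\sum_{k\in\Z}(1+N^2|\theta-k/a|)^{-3}.
\end{align*}
The double sum is dominated by a summable combination of translates of the function $G(\theta)=\#\{(a,k):1\leq a\leq Y,\ |\theta-k/a|\leq N^{-2}\}$. The arcs around distinct fractions are disjoint, and a reduced fraction with denominator $q$ occurs at most $Y/q$ times. Hence $\|G\|_t^t\lesssim N^{-2}\sum_{q\leq Y}q(Y/q)^t\lesssim_t\lambda^{-2}$.
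\end{proof}

We can now prove (\ref{goal}). Let $K_0=\max\{J,100\}$ and $K_{k+1}=\exp((\log K_k)^A)$. The absolute constant $A$ is chosen so that $K_{k+1}$ exceeds all the quantities $E(K_k^{O(1)})$ needed below. Put $T_k=K_{k+4}$, and let $k_*$ be the largest $k$ with $K_{k+5}\leq N^{1/5}$. If there is no such $k$, then $\log N\lesssim(\log J)^{O(1)}$. In that case (\ref{goal}) follows from (\ref{scales}) and (\ref{onescale}), because $Q_R^+(z_0,z_0)\leq Q_R^+(|z_0|^2,\chi_J)$.

For $0\leq k\leq k_*$, apply Lemma~\ref{approx} with $K=K_k$, and then Lemma~\ref{local}(3). By (\ref{positive}) we obtain a $K_{k+2}$-multiplier $\rho_k$ with
\begin{align*}
Q_R(z_0-[\rho_k]_1)\lesssim1/K_k\qquad\text{whenever }\Delta(R)\geq K_{k+3}.
\end{align*}
Let $\sigma_0=\rho_0$ and $\sigma_k=\rho_k-\rho_{k-1}$. Taking $R=R_*$ and using (\ref{positive}), (\ref{circ}) and (\ref{onescale}), we get
\begin{align}\label{sigma}
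\|\sigma_0\|_*^2\lesssim_\varepsilon J^\varepsilon,\qquad\|\sigma_k\|_*^2\lesssim1/K_{k-1}\quad(k\geq1).
\end{align}
Define $\nu_k=[\sigma_k]_{K_{k+3}}$ and $\nu_{\leq k}=\nu_0+\cdots+\nu_k$, with $\nu_{\leq-1}=0$. Lemma~\ref{spikes} gives
\begin{align}\label{model}
\|H_{\nu_{\leq k_*}}\|_{p/2}\lesssim_p\sum_kK_{k+2}^{O(1)}K_{k+3}^{1-4/p}\lesssim_p1.
\end{align}
On the other hand, Lemma~\ref{local}(2), (\ref{positive}) and (\ref{circ}) give
\begin{align}\label{resolved}
Q_R^\circ(z_0-\nu_{\leq k})\lesssim1/K_k\qquad\text{whenever }\Delta(R)\geq T_k.
\end{align}

For each $R$, let $k(R)$ be the largest $k\leq k_*$ with $T_k\leq\Delta(R)$, and let $k(R)=-1$ if there is none. Then
\begin{align}\label{split}
Q_R^\circ(z_0-\nu_{\leq k_*})\lesssim|Q_R^\circ(z_0-\nu_{\leq k(R)})|+\sum_{\substack{k(R)<l\leq k_*\\ R^2\leq T_lN}}Q_R^+\Big(\nu_l,\,|z_0|+\sum_{i\leq l}|\nu_i|\Big).
\end{align}
We sum this over $R$. Each value $k(R)=k\geq0$ occurs for $O(\log K_{k+6})=(\log K_k)^{O(1)}$ scales. By (\ref{resolved}), these scales contribute $O(1)$ in total to the first term. The value $k(R)=-1$ occurs for $(\log K_0)^{O(1)}$ scales with $R^2\leq N$, and these contribute $O_\varepsilon(J^\varepsilon)$ by (\ref{onescale}).

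For the second term, let $M_l(z)$ be the sum of $Q_R^+(|z|^2,\chi_{T_l})$ over the scales with $\Delta(R)\leq T_l$ and $R^2\leq T_lN$. By Cauchy--Schwarz, the index $l$ contributes at most
\begin{align*}
M_l(\nu_l)^{1/2}\Big(M_l(z_0)^{1/2}+\sum_{i\leq l}M_l(\nu_i)^{1/2}\Big).
\end{align*}
By (\ref{onescale}), Lemma~\ref{badscales} and (\ref{sigma}), this is $O_\varepsilon(J^\varepsilon)$ for $l=0$. For $l\geq1$ it is
\begin{align*}
O_\varepsilon\big(J^\varepsilon\,(l+1)(\log K_{l-1})^{O(1)}K_{l-1}^{-1/2}\big),
\end{align*}
which is summable in $l$. Thus the sum of (\ref{split}) over all scales is $O_\varepsilon(J^\varepsilon)$.

The function $H_{z_0}-H_{\nu_{\leq k_*}}$ has mean $O(1)$, so by (\ref{scales}) its $L^2$ norm is $O_\varepsilon(J^\varepsilon)$. Together with (\ref{model}), this proves (\ref{goal}) and Theorem~\ref{main}.

\subsection{Proof of Theorem~\ref{flat}}

Constants may now depend on $P$ and $\delta$. Let $d$ be the degree of $P$. Uniformly in $A\subset\{1,\ldots,m\}$ and $|b_n|\leq1$, we have
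\begin{align}\label{third}
\Big\|\sum_{n\in A}b_ne(P(n)\theta)\Big\|_3\lesssim\sqrt m\,\big((|A|/m)^{2/5}+o(1)\big)\qquad\text{as }m\to\infty.
\end{align}
If $P(n)=an^2+bn+c$, then $4aP(n)$ differs from $(2an+b)^2$ by a constant, and (\ref{third}) follows from Theorem~\ref{main} with $p=3$ and $r=5/2$. If $d\geq3$, then $P(n_1)+P(n_2)=P(n_3)+P(n_4)$ has $o(m^2)$ solutions in $\{1,\ldots,m\}$ with $\{n_1,n_2\}\neq\{n_3,n_4\}$; see \cite{Br}. So the fourth moment is at most $2|A|^2+o(m^2)$, which again gives (\ref{third}).

Let $X$ be as in (\ref{defX}), and choose one preimage under $P$ for each element of $S$. Then $\|X\|_3\lesssim1$. The lower bound follows from $1=\|X\|_2^4\leq\|X\|_1\|X\|_3^3$.

Suppose that the upper bound fails along a sequence $X_k$, with parameters $m_k$. Then $\Ex(|X_k|-1)^2=2-2\|X_k\|_1\to0$. A trigonometric polynomial with at least two terms cannot have constant modulus, so compactness forces $m_k\to\infty$. Choose $D_k=Cm_k^d$ so that the frequencies of $X_k$ lie in $[-D_k,D_k]$, and consider the random functions
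\begin{align*}
G_k(t)=X_k(\theta+t/D_k),\qquad t\in\R.
\end{align*}
We have $\Ex|G_k(t)|^2=1$ and $\Ex|G_k'(t)|^2\leq4\pi^2$. Hence a subsequence converges in distribution, for the topology of locally uniform convergence, to a random function $G$ with $|G|\equiv1$. The uniform second moment bound lets us pass to the limit in convolutions with Schwartz functions.

Take a smooth compactly supported $\widehat\kappa$ which equals one exactly on $[-1,1]$. Then $G=G*\kappa$ almost surely, so $G$ extends to an entire function of exponential type. The identity $G(z)\overline{G(\bar z)}=1$ shows that it has no zeros. Therefore $G(t)=\zeta e(\xi t)$, with random $|\zeta|=1$ and $\xi\in[-1,1]$.

Cover $[-1,1]$ by $2T$ intervals of length $1/T$. Let $0\leq\widehat\kappa_j\leq1$ be smooth, equal to one on the $j$th interval, and supported in its triple. By Fatou's lemma,
\begin{align*}
1\leq\sum_j\Ex\,\widehat\kappa_j(\xi)^3=\sum_j\Ex|G*\kappa_j(0)|^3\leq\liminf_{k\to\infty}\sum_j\Ex|G_k*\kappa_j(0)|^3.
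\end{align*}
Let $\alpha_j$ be the proportion of $n\leq m_k$ for which $P(n)/D_k$ lies in the support of $\widehat\kappa_j$. Then $\sum_j\alpha_j\lesssim1$ and $\alpha_j\lesssim T^{-1/d}+o(1)$. By (\ref{third}), the last sum is at most a constant times
\begin{align*}
\sum_j\alpha_j^{6/5}+o(1)\lesssim T^{-1/(5d)}+o(1).
\end{align*}
This is a contradiction for large $T$, and the theorem follows.

\end{document}
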